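# Mean-Field Collapse of Idealized Projection-Based Diffusion Training on Sparsely Labeled Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much label dependence a diffusion model can learn from partially labeled graphs. We consider the training algorithm of DPM-SNC (Jang et al., 2023), which alternates between imputing the unknown labels and refitting a denoiser. We analyze an idealization with unlimited data, optimal denoisers, and continuous-time sampling at unit temperature, where each label is revealed independently with probability $\rho$.

Suppose that receptive fields are bounded, class probabilities are bounded below, training starts from the mean-field model, and both $\rho$ and the sampler's gradient correction are below a constant. We prove that, to leading order, training recovers only a $\rho$-fraction of each pairwise dependence that the denoiser can see. This holds for every such label distribution, uniformly in the size of the graph. With global receptive fields and no gradient correction, every full-support initialization ends within total variation $nK\rho$ of the mean-field model, for $n$ nodes and $K$ classes. Exact imputation would instead recover the true distribution. Finally, no bounded time-dependent weight on the correction makes every true distribution a fixed point, even on a single edge.

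## 1 Introduction

Structured node classification aims to model the dependencies between node labels that a mean-field predictor ignores. Jang et al. [1] proposed DPM-SNC, which uses a diffusion probabilistic model (DPM) [2] for this task. To learn from partial labels, it completes the labels with the current model and refits the model to the completed data. Completion uses manifold-constrained sampling [3], which consists of a projection step and a gradient correction.

The algorithm is derived as if this sampler returned the exact conditional distribution. Such samplers are known to be biased [5, 6, 7], but the bias of one call can look mild. For example, projection preserves about half of a weak pairwise correlation. One might therefore expect that more data, more diffusion steps, and more training rounds would recover a fixed share of the true dependence.

**Contribution.** We show that this expectation fails in the idealized model of Section 3. The sampler erodes a pairwise dependence whenever *one* endpoint is labeled, while the data restores it only when *both* are labeled. At a small label rate $\rho$, these effects balance at a $\rho$-fraction of the truth.

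Our results are as follows (Section 4):

- For bounded receptive fields, class probabilities bounded below, small $\rho$, and a weak correction, we determine the whole training trajectory from the mean-field start to leading order. The error bound does not depend on the graph size (Theorem 1).
- Under the same assumptions, deterministic inference returns exactly the mean-field prediction at every node whose mean-field margin exceeds a constant times $\rho$ (Corollary 1).
- For global receptive fields and pure projection, we prove a collapse bound for every label distribution and every full-support initialization. For weakly dependent labels, interactions of order $k$ shrink by the factor $\rho^{k-1}$ (Theorem 2).
- We show that no bounded time-dependent weight on the correction removes the bias for all distributions (Theorem 3).

## 2 Related Work

**Structured node classification.** GMNN [13] trains a graph neural network (GNN) model of the joint labels by variational expectation maximization (EM). Jang et al. [1] replace this model with a DPM and prove that it is more expressive than the 1-WL test. Their theorem concerns what the model can represent. Ours concern what its training algorithm finds.

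**Conditional sampling from DPMs.** Projection, also called replacement, appears in Song et al. [4]. Trippe et al. [5] prove that replacement has an irreducible error and quantify it for a bivariate Gaussian. Geyfman et al. [6] and Porteous et al. [7] study the bias of gradient-based guidance. These results treat one call to the sampler under a fixed prior.

**Diffusion EM.** Rozet et al. [8], Bai et al. [9], and Zhang et al. [10] place approximate conditional samplers inside EM. Arbiv et al. [12] discuss how mode-seeking samplers harm this loop. The closest theory is that of Hosseintabar et al. [11], who prove convergence up to an error term assumed to be small. To our knowledge, earlier work does not determine what the biased loop learns, or how its error grows as labels become sparse.

**Tools.** Modeling a local network by its optimal local denoiser follows Kamb and Ganguli [14]. We also use stochastic localization coordinates [15], the pointwise likelihood identity of Kong et al. [16], and the Hoeffding decomposition [17].

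## 3 Training Diffusion Probabilistic Models on Partially Labeled Graphs

### 3.1 Labels and denoisers

Fix a graph with node set $\mathcal V$, $|\mathcal V|=n$, together with its node attributes. Labels are one-hot vectors in $\mathbb R^K$. The true labeling $x$ has law $\mu$. The labeled set $L$ contains each node independently with probability $\rho\in(0,1)$, independently of $x$. We write $U=\mathcal V\setminus L$.

Subscripts denote marginals. The *mean-field model* is $\pi=\prod_v\mu_v$. Let $H_S$ be the space of functions of $y_S$ that have $\pi$-mean zero in each coordinate. These spaces are orthogonal in $L^2(\pi)$. When $\pi>0$, the Hoeffding decomposition gives
$$\frac{\mu_A}{\pi_A}=1+\sum_{\emptyset\ne S\subseteq A}\varphi_S,\qquad \varphi_S\in H_S .$$
The *interaction* $\varphi_S$ does not depend on $A$. It vanishes for $|S|=1$, and $\varphi_{uw}=\mu_{uw}/\pi_{uw}-1$.

Each node $v$ has a receptive field $B_v\ni v$, with $u\in B_v$ if and only if $v\in B_u$. For an $r$-layer GNN, $B_v$ is the ball of radius $r$.

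We index the diffusion by its signal-to-noise ratio $s$. After rescaling, the noisy labels are $Y(s)=sy+W(s)$, where $W$ is a Brownian motion. If the training labels have law $\nu$, the function of $h_{B_v}$ that minimizes the denoising loss is $m_v=m_v^{B_v}$, where
$$m_v^A(h)=\sum_{y_A}y_v\,\nu_A^h(y_A),\qquad \nu_A^h(y_A)\propto\nu_A(y_A)e^{\langle h_A,y_A\rangle}.$$

### 3.2 The training map

Projection feeds the denoiser the known labels with freshly drawn noise. In continuous time we model this by averaging the drift over that noise. Starting from $Y(0)=0$, each $u\in U$ follows
$$dY_u=\beta_u\,ds+dW_u,\qquad \beta_u=\mathbb E_z\Big[m_u(h)-\gamma\nabla_{h_u}\sum_{v\in L}|x_v-m_v(h)|^2\Big],\tag{1}$$
where $h=(Y_U(s),\,sx_L+\sqrt s\,z)$ and $z$ is standard Gaussian.

Node $u$ outputs class $a$ if $Y_{u,a}-Y_{u,a'}\to\infty$ for all $a'\ne a$. If there is no such class, it outputs a fixed one. Labeled nodes output their true labels.

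The weight $\gamma\in[0,\bar\gamma]$ may be any measurable function of $(s,h,L,x_L)$. Pure projection is $\gamma=0$. Jang et al. divide their step by the squared residual summed over *all* labeled nodes. At a fixed noise schedule this divisor grows with the number of labels, which motivates the regime of small $\bar\gamma$.

Let $\Phi(\nu)$ be the law of the completed labeling, averaged over $x$, $L$, and the sampler. Idealized training is the iteration
$$\nu^{(j+1)}=\Phi(\nu^{(j)}).$$
It models Algorithm 1 of [1] with an unlimited buffer that is refilled in every round.

**Exact imputation.** For comparison, suppose that the sampler returned the exact conditional law. Then $\nu^{(j+1)}=\nu^{(j)}\,\mathbb E_L[\mu_L/\nu^{(j)}_L]$, and the usual EM argument by Jensen's inequality gives
$$\mathrm{KL}(\mu\|\nu^{(j+1)})\le \mathrm{KL}(\mu\|\nu^{(j)})-\mathbb E_L\mathrm{KL}(\mu_L\|\nu^{(j)}_L)\le(1-\rho^n)\,\mathrm{KL}(\mu\|\nu^{(j)}).$$
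Exact imputation therefore recovers $\mu$ from any full-support start, at every label rate.

## 4 Theoretical Analysis

### 4.1 Bounded receptive fields

**Theorem 1.** *For all $b,K$ and $p>0$ there are $\rho_0,C>0$ with the following property. Suppose that $|B_v|\le b$ and $\pi_v(a)\ge p$ for all $v,a$, that $\rho,\bar\gamma\le\rho_0$, and that $\nu^{(0)}=\pi$. Then for every round $j$ and node $v$,*
$$\Bigg\|\frac{\nu^{(j)}_{B_v}}{\pi_{B_v}}-1-\rho\big(1-(1-\rho)^j\big)\sum_{\{u,w\}}\varphi_{uw}\Bigg\|_\infty\le C\rho(\rho+\bar\gamma),$$
*where the sum is over pairs of distinct nodes of $B_v$ with $u\in B_w$.*

Taking marginals, each such pair satisfies
$$\nu^{(j)}_{uw}-\pi_{uw}=\rho\big(1-(1-\rho)^j\big)(\mu_{uw}-\pi_{uw})+O(\rho^2+\rho\bar\gamma).$$
So in every round, the error on the pair is at least that of the mean-field model minus $O(\rho)$. No weak-dependence or mixing assumption is placed on $\mu$.

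For example, take the cyclic grid of [1], let $\mu$ be uniform on its two alternating labelings, and use pure projection with a fixed radius $r\ge1$. Adjacent labels have correlation $-1$. After many rounds the learned correlation is $-\rho+O(\rho^2)$, whatever the length of the grid.

The proof is in Appendix A. At a high level, consider an edge with a weak learned correlation $q$ and true correlation $q^*$. With no labeled endpoint, the sampler reproduces $q$. With one, it produces $q/2$ on average. With two, the data supplies $q^*$. Hence
$$q\mapsto(1-\rho)^2q+2\rho(1-\rho)\frac q2+\rho^2q^*=(1-\rho)q+\rho^2q^*,$$
whose fixed point is $\rho q^*$.

The difficulty is that the data term has order $\rho^2$, the same order as the error of a linear approximation on a general graph. We show that the quadratic errors cancel on mutually visible sets of nodes, and that all other interactions contract at a constant rate.

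Jang et al. predict at temperature zero, which corresponds to setting $W=z=0$ in (1).

**Corollary 1.** *Under the assumptions of Theorem 1, there is $C'=C'(b,K,p)$ such that the following holds in every round. If $\pi_u(a)-\pi_u(a')>C'\rho$ for all $a'\neq a$, then temperature-zero inference outputs $a$ at the unlabeled node $u$, whichever labels are supplied at the other nodes.*

For instance, let all nodes share one random label whose law is uniform up to such a margin. Any one known label determines the rest. Yet a node is classified with accuracy $1/K+O(\rho)$, even when all its neighbors are revealed.

### 4.2 Global receptive fields

Seeing the whole graph does not remove the effect, and neither does a better initialization.

**Theorem 2.** *Let $B_v=\mathcal V$ for all $v$, let $\gamma=0$, and let $\nu^{(0)}$ have full support. Let $\nu$ be any limit point of the iterates.*

*(a) For every $\mu$, $\rho$, and $y$, we have $\nu(y)\ge\prod_v(\pi_v(y_v)-\rho)_+$. Consequently $\mathrm{TV}(\nu,\pi)\le nK\rho$.*

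*(b) If $\mu\ge\pi/2>0$ pointwise, then for every $\rho\in(0,1)$,*
$$\frac12\Big\|\nu-\pi\Big(1+\sum_{|S|\ge2}\rho^{|S|-1}\varphi_S\Big)\Big\|_1\le\rho\,\chi^2(\mu\|\pi).$$

The bound in (b) is quadratic in the interactions, so weak interactions of order $k$ are multiplied by $\rho^{k-1}$ to first order. The theorem applies even when training starts at a full-support $\mu$ itself.

The order $n\rho$ in (a) is attained. Let $K=2$, write the labels as signs $\sigma_v$, and let $\mu$ be uniform on the two constant labelings. Starting from $\pi$, Theorem 1 with $b=n$ gives, as $\rho\to0$,
$$\mathrm{TV}(\nu,\pi)=\frac\rho4\,\mathbb E_\pi\Big|\big(\textstyle\sum_v\sigma_v\big)^2-n\Big|+O_n(\rho^2).$$
The expectation is $\Theta(n)$ by the central limit theorem.

The proof is in Appendix B. It splits $-\log\nu(y)$ into one denoising cost per node and shows that projection pays only the costs of the unlabeled nodes.

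### 4.3 Stronger gradient corrections

**Theorem 3.** *Consider a single edge with $K=2$ and global receptive fields. For every bounded weight $\gamma(s)\ge0$ depending only on $s$, there is a full-support $\mu$ such that $\Phi(\mu)\ne\mu$ for every $\rho\in(0,1)$.*

The proof is in Appendix C. It shows that one schedule cannot supply the right correction for three different pairs of marginals.

## 5 Conclusion and Discussion

In our idealized model, a constant-factor error in the sampler becomes a loss of almost all label dependence when labels are sparse and the correction is weak. Data, optimization, and time discretization are already perfect in this model, and exact imputation is consistent. The conditional sampler is therefore the component that limits the method here.

**Limitations.** We assume independent label masks, unit training temperature, and denoisers that attain the optimum within their receptive fields. The experiments of [1] use one graph, finitely many steps, an unclipped weight $\gamma$, and a search that includes lower temperatures. Our theorems do not predict their reported accuracies. The constant $\rho_0$ is not explicit, and Theorem 2(a) bounds total variation only when $nK\rho<1$. For strong corrections we prove bias rather than collapse, and only for weights that depend on time alone.

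## A Training with bounded receptive fields

### A.1 Preliminaries

In this appendix, constants depend only on $b,K,p$, and $\bar\gamma\le1$. Fix a law $\nu$ and write
$$D_A=\frac{\nu_A}{\pi_A}=1+\sum_{\emptyset\ne S\subseteq A}g_S,\qquad g_S\in H_S,\qquad d=\max_v\|D_{B_v}-1\|_\infty .$$
We assume that $d$ is below a small constant.

**The drift.** The mean-field denoiser is $t_v=\operatorname{softmax}(\log\pi_v+h_v)$. Put
$$\Lambda_v=\frac{\partial t_v}{\partial h_v}=\operatorname{diag}(t_v)-t_vt_v^\top,\qquad\lambda_v=\operatorname{tr}\Lambda_v .$$
Extend each $g_S$ multilinearly from one-hot vectors, and let $\nabla_w$ denote the gradient in $t_w$. If $w\in A$ and $A$ lies in a receptive field, Bayes' rule gives
$$m_w^A-t_w=\frac{\Lambda_w\nabla_wD_A(t)}{D_A(t)}=\sum_{S:\,w\in S\subseteq A}\Lambda_w\nabla_wg_S(t)+O(d^2\lambda_w).\tag{2}$$
In particular, this difference is $O(d\lambda_w)$.

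The middle expression also shows that, for $v\neq w$, the derivative of $m_v$ in $t_w$ is $O(d)$. So the gradient correction at $w$ is $O(\bar\gamma d\lambda_w)$. It vanishes unless $B_w$ meets $L$. Hence, before as well as after averaging over $z$,
$$\beta_w-t_w=O(d\lambda_w).\tag{3}$$

**The reference process.** Let $\mathbb P_*$ be the law of $Y(s)=sy+W(s)$ with $y\sim\pi$, and let $\|\cdot\|$ be its $L^2$ norm. The node paths are independent. By the innovation representation, $dY_v=t_v\,ds+dW_v$ for new independent Brownian motions $W_v$. Moreover, $dt_v=\Lambda_v\,dW_v$ and $t_v(s)\to y_v$. For $w\in S$, define
$$I_{w,S}=\int_0^\infty\langle\nabla_wg_S(t(s)),dt_w(s)\rangle .$$

**Lemma 1.** *Under $\mathbb P_*$, the following hold for $|S|\le b$.*

*(a) $\|\lambda_v(s)\|\le Ce^{-s/8}$, and $J_v=\int_0^\infty\lambda_v^2\,ds$ satisfies $\mathbb E_*J_v^k\le k!K^k$.*

*(b) The variables $I_{w,S}$, $w\in S$, are orthogonal and sum to $g_S(y)$. Averaging $I_{w,S}$ over the path of any one node of $S$ gives zero.*

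*(c) $\|I_{w,S}\|^2\ge c\|g_S\|^2$ for a constant $c>0$.*

*Proof.* (a) The mean $\mathbb E_*\lambda_v(s)$ is the least mean-square error for estimating $y_v$. Guessing the largest coordinate of $Y_v(s)$ has error at most $2Ke^{-s/4}$. Since $\lambda_v\le1$, the first bound follows.

Next, $\lambda_v^2\le K\|\Lambda_v\|_F^2$, and $\int\|\Lambda_v\|_F^2\,ds$ is the quadratic variation of a martingale in the simplex. So the conditional mean of $\int_s^\infty\lambda_v^2$ given the past is at most $K$. Write $J_v^k$ as $k!$ times an ordered integral and condition successively.

(b) Orthogonality holds because the Brownian motions are independent. Itô's formula gives the sum, since $g_S$ is multilinear and $g_S(t(0))=0$. Averaging over the path of $w$ gives zero by the martingale property. For another node $u\in S$, the integrand is linear in $t_u(s)$. Averaging replaces $t_u(s)$ by $\pi_u$, which makes the integrand vanish.

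(c) On $H_{\{v\}}$ consider the quadratic forms
$$\xi\mapsto\mathbb E_*\langle\xi,t_v(s)\rangle^2\qquad\text{and}\qquad\xi\mapsto\mathbb E_*|\Lambda_v(s)\xi|^2 .$$
Both are positive definite for $s>0$, because $t_v(s)$ has full support in the simplex. By compactness, their eigenvalues are bounded below for $s\in[1,2]$ and $\pi_v\ge p$.

We have $\|I_{w,S}\|^2=\int_0^\infty\mathbb E_*|\Lambda_w\nabla_wg_S|^2ds$. By independence, the integrand is the tensor product of the second form at $w$ and the first form at the other nodes, evaluated at $g_S$. Integrate over $[1,2]$. ∎

### A.2 Linear response

Give each labeled node an auxiliary path $Y_v(s)=sx_v+W_v(s)$. Given $(L,x)$, these paths are independent of $Y_U$, and $Y_L(s)$ has the law of the fresh input in (1). For a set $A$, put
$$A^+=\bigcup_{w\in A}B_w,\qquad I_w^A=\sum_{S:\,w\in S\subseteq A\cap B_w}I_{w,S}.$$

**Lemma 2.** *Let $|A|\le b$, and let $F$ be a function of the paths of $A$ with $\|F\|\le1$. Fix $L$, and average over $x$ and the sampler.*

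*(a) $\mathbb E|F|=O(1)$, and the outputs on $A$ have law $\mu_{A\cap L}\otimes\pi_{A\setminus L}+O(d)$.*

*(b) If $|L\cap A|\le1$, then $\mathbb EF=\mathbb E_*F+O(d)$.*

*(c) If $L\cap A^+=\emptyset$, then $\mathbb EF=\mathbb E_*[F(1+\sum_{w\in A}I_w^A)]+O(d^2)$.*

*(d) If $L\cap A^+=\{v\}\subseteq A$ and $F$ depends only on the outputs, then*
$$\mathbb EF=\mathbb E_*\Big[F\Big(1+\sum_{w\in A\setminus\{v\}}I_w^A\Big)\Big]+O(d^2+\bar\gamma d).$$

*Proof.* Fix $x$. Let $\mathbb P_0$ be the sampler in which every $w\in A^+\setminus L$ has drift $t_w$ in place of $\beta_w$. Under $\mathbb P_0$, each path in $A^+$ is a function of its own Brownian motion. Their joint law is $\mathbb P_*$ conditioned on $y_{A^+\cap L}=x_{A^+\cap L}$. In particular, $\mathbb E_0F^2\le p^{-b}$.

By Girsanov's theorem, the density of the true sampler on a finite horizon is $Z=\exp(M-\frac12\langle M\rangle)$, where
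$$M=\sum_{w\in A^+\setminus L}M_w,\qquad M_w=\int\langle\beta_w-t_w,dW_w\rangle .$$
By (3), $\langle M\rangle\le Cd^2\sum_{w\in A^+\setminus L}J_w$. For small $d$, Lemma 1(a) and Cauchy–Schwarz give
$$\mathbb E_0Z^4\le\big(\mathbb E_0e^{8M-32\langle M\rangle}\big)^{1/2}\big(\mathbb E_0e^{28\langle M\rangle}\big)^{1/2}=O(1).$$
The density formula therefore extends to the infinite horizon. In particular, $t_w(s)$ converges almost surely to the output of $w$.

Put $X=\log Z$. The Burkholder–Davis–Gundy inequality gives $X=O(d)$ in $L^8(\mathbb P_0)$. Since $|Z-1-X|\le X^2(1+Z)/2$, we obtain
$$Z=1+M+O(d^2)\quad\text{and}\quad M=O(d)\qquad\text{in }L^2(\mathbb P_0).$$
Averaging over $x$ proves (a). It also proves (b), because a single true label has law $\pi_v$.

For $w\notin A$, martingale representation in the Brownian motions of $A$ gives $\mathbb E_0[FM_w]=0$. Thus, for fixed $x$,
$$\mathbb EF=\mathbb E_0\Big[F\Big(1+\sum_{w\in A\setminus L}M_w\Big)\Big]+O(d^2).\tag{4}$$
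In case (c), equation (2) gives $M_w=\sum_{S:\,w\in S\subseteq B_w}I_{w,S}+O(d^2)$ in $L^2$. Terms with $S\not\subseteq A$ are orthogonal to $F$ by Lemma 1(b). This proves (c).

In case (d), the gradient correction adds $O(\bar\gamma d)$. Averaging over the fresh noise replaces each $I_{w,S}$ by its conditional mean given $x_v$ and the other nodes' paths. The function $F$ is determined by these variables, so its inner product with $I_{w,S}$ is unchanged. ∎

Now average over $L$, conditioned on $L\cap A_0=\emptyset$ for any fixed, possibly empty, set $A_0$. The set $A^+$ contains one label with probability $O(\rho)$, and more than one with probability $O(\rho^2)$. Since $\|I_w^A\|=O(d)$, parts (a)–(c) give
$$\mathbb E[F\mid L\cap A_0=\emptyset]=\mathbb E_*\Big[F\Big(1+\sum_{w\in A}I_w^A\Big)\Big]+O\big((d^2+\rho^2)\|F\|\big).\tag{5}$$

### A.3 One round of training

Call a nonempty set $S$ *visible* if $S\subseteq B_w$ for every $w\in S$. Call it *hidden* if it lies in some receptive field but is not visible. Let $\alpha$ and $\eta$ be the largest $\|g_S\|$ over visible and hidden sets, respectively, with $\eta=0$ if no set is hidden. Then $d=O(\alpha+\eta)$. Primes denote the corresponding quantities for $\Phi(\nu)$.

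**Lemma 3.** *There is $c>0$ such that*
$$\|g_S'\|\le(1-c)\|g_S\|+O(d^2+\rho^2)\qquad\text{for hidden }S,\tag{6}$$
$$g_S'=(1-\rho)g_S+\rho^{|S|}\varphi_S+O(R)\qquad\text{for visible }S,\tag{7}$$
*where $R=d(\eta+d^2+\rho^2+\bar\gamma\rho)$.*

*Proof.* Let $S$ be hidden, and take $F\in H_S$ of norm one. Then $\mathbb EF=\langle F,g_S'\rangle$. Apply (5) with $A=S$ and $A_0=\emptyset$. Terms indexed by proper subsets of $S$ are orthogonal to $F$, so
$$\langle F,g_S'\rangle=\mathbb E_*\Big[F\sum_{w\in S:\,S\subseteq B_w}I_{w,S}\Big]+O(d^2+\rho^2).$$
The sum omits at least one $w\in S$. Parts (b) and (c) of Lemma 1 now give (6).

For (7), let $A$ be visible and put $k=|A|$. We compute the output density on $A$, relative to $\pi_A$, in three cases.

*Case 1: no label in $A$.* We claim that the density is $D_A+O(R)$. Fix a labeling $y^\circ$ of $A$ and set $f(h)=\nu_A^h(y^\circ)$. Direct differentiation gives
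$$\nabla_hf=f\cdot(y^\circ-m^A),\qquad \tfrac12\Delta_h f+\langle m^A,\nabla_hf\rangle=0 .$$
Also $f(0)=\nu_A(y^\circ)$, and $f(Y(s))$ tends to the indicator that the output is $y^\circ$. By Itô's formula, the probability of this output is
$$\nu_A(y^\circ)+\sum_{w\in A}\int_0^\infty\mathbb E\big[\langle\nabla_{h_w}f,\beta_w-m_w^A\rangle\mid L\cap A=\emptyset\big]\,ds .$$

The gradient correction in $\beta_w$ is present with probability $O(\rho)$. By Lemmas 1(a) and 2(a), it contributes $O(\bar\gamma\rho d)$.

Using the auxiliary paths for the fresh noise, the rest of the integrand is the mean of
$$F_s=\big\langle\nabla_{h_w}f,\;m_w^{B}-m_w^A\big\rangle(Y(s)),\qquad B=B_w\supseteq A .$$
By (2) and Lemma 1(a), $\|F_s\|=O(de^{-s/8})$.

Apply (5) to the set $B$, with $A_0=A$. By Lemma 1(b), $1+\sum_{u\in B}I_u^B$ differs from $D_B(y)$ only by terms $I_{u,S}$ with $S\subseteq B$ and $S\not\subseteq B_u$. Such sets are hidden, so the difference has norm $O(\eta)$. Therefore
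$$\mathbb E[F_s\mid L\cap A=\emptyset]=\mathbb E_*[F_sD_B(y)]+O\big(de^{-s/8}(\eta+d^2+\rho^2)\big).$$

The first term is zero. Indeed, under $D_B\cdot\mathbb P_*$ the paths of $B$ are the forward process of $\nu_B$. The vectors $m_w^B$ and $m_w^A$ are then the conditional means of $y_w$ given $Y_B(s)$ and $Y_A(s)$. Since $\nabla_{h_w}f$ depends only on $Y_A(s)$, the tower property applies. Integrating in $s$ proves the claim.

*Case 2: $L\cap A=\{v\}$.* Another node of $A^+$ is labeled with probability $O(\rho)$. By parts (b) and (d) of Lemma 2, the density is
$$1+\mathbb E_*\Big[\sum_{w\in A\setminus\{v\}}I_w^A\,\Big|\,y_A\Big]+O(d^2+\bar\gamma d+\rho d).$$
Since $A$ is visible, $\sum_{w\in A}I_w^A=D_A-1$. The sum of these densities over $v\in A$ is therefore $k+(k-1)(D_A-1)$, up to an error of the same order.

*Case 3: $T=L\cap A$ has at least two elements.* By Lemma 2(a), the density is $\mu_T/\pi_T+O(d)$. This case has probability $O(\rho^2)$.

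We weight the three cases by their probabilities. Using $\rho d^2\le d(d^2+\rho^2)$, we get
$$D_A'-1=\big[(1-\rho)^k+(k-1)\rho(1-\rho)^{k-1}\big](D_A-1)+\sum_{\emptyset\ne S\subseteq A}\rho^{|S|}\varphi_S+O(R).$$
The bracket equals $1-\rho+O(\rho^2)$. Projecting onto $H_A$ gives (7). ∎

### A.4 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* By Lemma 3, there is a constant $C_0$ such that $d\le C_0(\alpha+\eta)$ and
$$\eta'\le(1-c)\eta+C_0(d^2+\rho^2),\qquad \alpha'\le(1-\rho)\alpha+C_0\rho^2+C_0R .$$
Put $C_1=3C_0^2$ and $C_2=C_0(C_1^2+1)/c$. We show by induction that
$$\alpha\le2C_0\rho,\qquad\eta\le C_2\rho^2 .$$

Both quantities vanish initially. Suppose the bounds hold in some round. For small $\rho_0$ they give $d\le C_1\rho$, so Lemma 3 applies and $\eta'\le C_2\rho^2$. Moreover,
$$R\le C_1\rho^2\big((C_2+C_1^2+1)\rho+\bar\gamma\big)\le\rho^2$$
for small $\rho_0$. Hence $\alpha'\le2C_0\rho$, which completes the induction.

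Thus $R=O(\rho^2(\rho+\bar\gamma))$ in every round. Summing (7) gives, for visible $S$,
$$g_S^{(j)}=\big(1-(1-\rho)^j\big)\rho^{|S|-1}\varphi_S+O\big(\rho(\rho+\bar\gamma)\big).$$
The main term vanishes for singletons and is $O(\rho^2)$ for $|S|\ge3$. Hidden sets contribute $O(\rho^2)$. Sum over $S\subseteq B_v$. ∎

*Proof of Corollary 1.* By Theorem 1 and (3), $|\beta_u-t_u|\le C\rho$ at every input, for some constant $C$. Whenever $a$ is a largest coordinate of $Y_u$, we have $t_u(a)\ge\pi_u(a)$ and $t_u(a')/t_u(a)\le\pi_u(a')/\pi_u(a)$. Hence
$$t_u(a)-t_u(a')\ge\pi_u(a)-\pi_u(a').$$
With $C'=2C$, every difference $Y_{u,a}-Y_{u,a'}$ then increases at a rate bounded below. The differences start at zero, so they stay nonnegative and tend to infinity. ∎

## B Training with global receptive fields

Let $\nu$ have full support and let $B_v=\mathcal V$. Write $\mathbb Q_y$ for the law of $Y(s)=sy+W(s)$. Define the denoising cost of node $v$ by
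$$\ell_v(y)=\frac12\int_0^\infty\mathbb E_{\mathbb Q_y}|y_v-m_v(Y(s))|^2\,ds .$$

**Lemma 4.** *We have $\sum_v\ell_v(y)=-\log\nu(y)$. If $\gamma=0$ and $x_L=y_L$, the sampler outputs $y$ with probability at least $\exp(-\sum_{u\in U}\ell_u(y))$.*

*Proof.* The identity is known [16], and we include the argument. By Itô's formula, $\log\nu^{Y(s)}(y)$ has drift $\frac12|y-m|^2$ under $\mathbb Q_y$. It starts at $\log\nu(y)$. Its mean tends to zero, because $\log(1+a)\le\sqrt a$ gives
$$0\le-\mathbb E_{\mathbb Q_y}\log\nu^{Y(s)}(y)\le\sum_{y'\ne y}\sqrt{\frac{\nu(y')}{\nu(y)}}\;\mathbb E_{\mathbb Q_y}e^{\langle Y(s),y'-y\rangle/2}=O_\nu(e^{-s/4}).$$

For the second claim, compare $\mathbb Q_y$ with the sampler on the paths of $U$. By Girsanov's theorem and Jensen's inequality in the fresh noise, the KL divergence is
$$\frac12\sum_{u\in U}\int_0^\infty\mathbb E_{\mathbb Q_y}|y_u-\beta_u|^2ds\le\sum_{u\in U}\ell_u(y).$$
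Under $\mathbb Q_y$ the output is $y_U$ almost surely. The data-processing inequality finishes the proof. ∎

For $L=\emptyset$, the lemma shows that the sampler has law exactly $\nu$. Thus $\Phi(\nu)\ge(1-\rho)^n\nu$, and all iterates have full support.

*Proof of Theorem 2.* Fix $y$ and put $\zeta_v=e^{-\ell_v(y)}$, computed for $\nu^{(j)}$. Then $\prod_v\zeta_v=\nu^{(j)}(y)$. By Lemma 4,
$$\nu^{(j+1)}(y)\ge\mathbb E_L\Big[\mu_L(y_L)\prod_{u\notin L}\zeta_u\Big]=\mathbb E_{x\sim\mu}\prod_v\big(\rho\mathbf 1\{x_v=y_v\}+(1-\rho)\zeta_v\big).\tag{8}$$

(a) Put $a_v=\pi_v(y_v)$. The pointwise claim is trivial unless every $a_v>\rho$, so assume this. Jensen's inequality over $x$ gives
$$\log\nu^{(j+1)}(y)\ge\sum_v\Big[a_v\log\big(\rho+(1-\rho)\zeta_v\big)+(1-a_v)\log\big((1-\rho)\zeta_v\big)\Big].$$
Concavity of the logarithm, with weights $\rho/a$ and $1-\rho/a$, gives
$$a\log\big(\rho+(1-\rho)\zeta\big)\ge\rho\log a+(a-\rho)\log\frac{(1-\rho)\zeta}{1-\rho/a}.$$
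So the $v$-th summand is at least $(1-\rho)\log\zeta_v+\rho(\log a_v-\psi(a_v))$, where
$$\psi(a)=\frac{(a-\rho)\log(1-\rho/a)-(1-\rho)\log(1-\rho)}{\rho}=\sum_{k\ge1}\frac{\rho^k(a^{-k}-1)}{k(k+1)}\le\frac\rho a .$$
Since $\log a-\rho/a\ge\log(a-\rho)$, we conclude that
$$\log\nu^{(j+1)}(y)\ge(1-\rho)\log\nu^{(j)}(y)+\rho\sum_v\log(a_v-\rho).$$
Iterating proves the pointwise bound. Both $\nu$ and $\pi$ dominate the measure $\prod_v(\pi_v-\rho)_+$, whose mass is at least $1-nK\rho$. This proves the total variation bound.

(b) Apply Jensen's inequality over $L$ in (8) instead:
$$\log\nu^{(j+1)}(y)\ge(1-\rho)\log\nu^{(j)}(y)+\mathbb E_L\log\mu_L(y_L).$$
Put $f_L=\mu_L/\pi_L-1=\sum_{\emptyset\ne S\subseteq L}\varphi_S$. By assumption $f_L\ge-\frac12$, so $\log(1+f_L)\ge f_L-f_L^2$. Iterating and using $e^a\ge1+a$ gives
$$\frac\nu\pi\ge\exp\big(\rho^{-1}\mathbb E_L\log(1+f_L)\big)\ge1+\sum_{|S|\ge2}\rho^{|S|-1}\varphi_S-\rho^{-1}\mathbb E_Lf_L^2 .$$
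The two measures compared in (b) both have total mass one. Half their $\ell^1$ distance is therefore the mass of the negative part of their difference. This is at most
$$\rho^{-1}\mathbb E_\pi\mathbb E_Lf_L^2=\sum_{|S|\ge2}\rho^{|S|-1}\|\varphi_S\|^2\le\rho\,\chi^2(\mu\|\pi).\qquad∎$$

## C Tuning the gradient correction

*Proof of Theorem 3.* Here constants may also depend on $\sup\gamma$. The derivation of (4) remains valid for sufficiently small $d$.

Let node $v\in\{1,2\}$ have class-one probability $p_v$. Put $\sigma_v^2=p_v(1-p_v)$ and $\xi_v=(y_{v,1}-p_v)/\sigma_v$. For small $\varepsilon>0$, take
$$\nu=\mu=\pi(1+\varepsilon F),\qquad F=\xi_1\xi_2,$$
so that $\mathbb E_\mu F=\varepsilon$. With zero or two labels, the completed labeling has law exactly $\mu$. It remains to compute the two cases with one label.

Write $\theta_v=t_v(1)$, $\omega_v=\theta_v(1-\theta_v)$, and $e=(1,-1)^\top$. Then $\Lambda_v=\omega_vee^\top$. Under $\mathbb P_*$,
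$$\xi_v=\int_0^\infty\frac{\omega_v}{\sigma_v}\langle e,dW_v\rangle .$$
Define $a_{p_v}(s)=\mathbb E_*\omega_v(s)^2/\sigma_v^2$.

Suppose that $v$ is labeled and $w$ is not. Differentiating the middle expression in (2) shows that the gradient correction at $w$, before averaging over $z$, is
$$4\gamma\varepsilon\,(x_{v,1}-\theta_v)\frac{\omega_v\omega_w}{\sigma_v\sigma_w}\,e+O(\varepsilon^2\lambda_w).$$
We have $\mathbb E_*[\xi_v(y_{v,1}-\theta_v)\mid Y_v(s)]=\omega_v/\sigma_v$. By (4) and the Itô isometry,
$$\mathbb E[F\mid L=\{v\}]=\mathbb E_*[FI_{w,\{1,2\}}]+8\varepsilon\int_0^\infty\gamma\,a_{p_1}a_{p_2}\,ds+O(\varepsilon^2).$$
By Lemma 1(b), the first terms of the two cases sum to $\varepsilon$. With $\kappa(p,q)=16\int_0^\infty\gamma a_pa_q\,ds$, we obtain
$$\mathbb E_{\Phi(\mu)}F-\mathbb E_\mu F=\rho(1-\rho)\big[\varepsilon(\kappa(p_1,p_2)-1)+O(\varepsilon^2)\big].$$
The error term in the bracket does not depend on $\rho$. It therefore suffices to find marginals with $\kappa\ne1$.

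Suppose that $\kappa(\frac12,\frac12)=\kappa(\frac13,\frac13)=\kappa(\frac12,\frac13)=1$. Then
$$\int_0^\infty\gamma\,(a_{1/2}-a_{1/3})^2\,ds=0 .$$
Each $a_p$ is a mixture of integrals of a fixed bounded function against the Gaussian densities $N(\pm s,2s)$. It is thus real analytic on $(0,\infty)$. It is also continuous at zero, with $a_p(0)=p(1-p)$.

Hence $a_{1/2}-a_{1/3}$ is not identically zero, and its zeros are isolated. This forces $\gamma=0$ almost everywhere, so $\kappa=0$, a contradiction. ∎
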